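# A Short Proof of the Casella–Hwang Connectedness Theorem and Coverage Formula for Empirical Bayes Confidence Sets

Claude

*Autonomous unpublished manuscript*

Casella and Hwang (1983) constructed an empirical Bayes confidence sphere for the mean of a $p$-variate normal distribution with identity covariance matrix. For $p\ge 3$ and $c^2>p$, where $c$ is the radius of the usual sphere, they showed that its acceptance regions are connected and that its coverage probability is an explicit double integral over a single interval of radii. A short, self-contained proof is given. The convexity, concavity and case arguments of the original are replaced by the monotonicity of one ratio. A supplementary calculation relaxes the condition on $c$ to $c^2>p-2$.

KEY WORDS: Acceptance region; Coverage probability; James–Stein estimator; Recentered confidence sphere.

## 1. INTRODUCTION

Letting the data shrink the radius of a confidence sphere has an obvious effect on volume and a much less obvious effect on coverage. The coverage probability is the probability of an acceptance region, and that region is no longer a sphere. To evaluate the probability, one wants a usable description of the region.

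Suppose that $x\sim N(\theta,I)$ in $R^p$, $p\ge3$. The usual $1-\alpha$ confidence set is

$$C^0_x=\{\theta:|\theta-x|\le c\},\qquad P(\chi^2_p\le c^2)=1-\alpha. \tag{1.1}$$

Brown (1966) and Joshi (1967) showed that moving its center can increase its coverage probability. For $p\ge4$, Hwang and Casella (1982) proved that a positive-part James–Stein estimator $\delta^+$, with a suitable shrinkage constant, is such a center. Casella and Hwang (1983), hereafter CH, also reduced the radius. An empirical Bayes argument led them to

$$C^E_x=\{\theta:|\theta-\delta^+(x)|\le v_E(|x|)\}, \tag{1.2}$$

whose ingredients are recalled in Section 4.

The main analytic result of CH is the following. *If $c^2>p$, then for every $\theta$ the norms of the points $x$ at which $C_x^E$ covers $\theta$ form an interval. The acceptance region is therefore connected, and the coverage probability is the double integral (3.2) below, taken over that interval.* This is their Theorem 4.2, combined with their general Theorems 3.1 and 3.4. Their claim that $C^E_x$ dominates $C^0_x$ in coverage, apart from some low-dimensional cases, rests on numerical evaluation of the integral. That claim is proved neither there nor here.

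The difficult step is the interval property. Write $m(t)$ for the value of $|\delta^+(x)|$ when $|x|=t$. In their appendix, CH split the set of norms at a root of $m(t)=|\theta|$. They then use the convexity of $[m(t)-|\theta|]^2$ beyond the cutoff of $\delta^+$, and the concavity of $v_E^2$ on $(c,\infty)$, which they obtain from a second derivative. The truncation of $v_E$ at $c$ requires a further inequality and several cases, according to the position of $c$ relative to the root and to two test points.

We know of no other proof of the interval property. Efron (2006) described rotationally symmetric confidence sets through spherical caps. Abeysekera and Kabaila (2017) gave another coverage formula, convenient for both odd and even $p$, and checked the interval property numerically for their optimized spheres. Casella and Hwang (2012) survey the subject.

Our proof rests on dividing by the radius. The set of norms in question is

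$$\left\{t\ge 0:\ -1\le \frac{m(t)}{v_E(t)}-\frac{|\theta|}{v_E(t)}\le 1\right\}. \tag{1.3}$$

Both $m/v_E$ and $v_E$ are nondecreasing, so the middle expression is nondecreasing and the set is an interval.

Section 2 describes the acceptance region by a single identity. Section 3 derives from it the connectedness criterion and the coverage formula, in the full generality of CH. These two sections condense the geometric argument of CH. The new step, which replaces their appendix, is in Section 4. Section 5 contains extensions that the main proof does not need, and Section 6 some closing remarks. No result of CH is assumed.

## 2. PRELIMINARIES

Let $p\ge2$, and let $\gamma$ and $v$ be nonnegative Borel functions on $[0,\infty)$. The confidence set and its $\theta$ section, or acceptance region, are

$$C_x=\{\theta:|\theta-\gamma(|x|)x|\le v(|x|)\},\qquad C_\theta=\{x:\theta\in C_x\}.$$

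The coverage probability is thus $P_\theta(x\in C_\theta)$. Put

$$m(t)=t\gamma(t),\qquad S_\theta=\{t\ge0:\ \big|m(t)-|\theta|\big|\le v(t)\}. \tag{2.1}$$

Fix $\theta$ and a unit vector $e$ with $\theta=|\theta|e$. Let $r=|x|$ and $u=e'x/r$, taking $u=1$ when $x=0$. Expanding the square gives

$$|\theta-\gamma(|x|)x|^2=[m(r)-|\theta|]^2+2|\theta|\,m(r)(1-u). \tag{2.2}$$

The last term is nonnegative, so $x\in C_\theta$ forces $r\in S_\theta$. Solving for $u$, we obtain

$$C_\theta=\{x:\ r\in S_\theta,\ u\ge h(r)\}, \tag{2.3}$$

where

$$h(r)=\max\left\{\frac{m^2(r)+|\theta|^2-v^2(r)}{2|\theta|\,m(r)},\,-1\right\}\quad\text{if }|\theta|\,m(r)>0, \tag{2.4}$$

and $h(r)=-1$ otherwise. For $r\in S_\theta$ we have $h(r)\le1$. Hence $C_\theta$ is a union of spherical caps, one for each $r\in S_\theta$, and the cap on the sphere $|x|=r$ contains the point $re$.

## 3. CONNECTEDNESS AND COVERAGE FOR A CLASS OF RECENTERED SPHERES

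The next two theorems are Theorems 3.1 and 3.4 of CH. Their only assumptions are those of Section 2.

**Theorem 3.1:** $C_\theta$ is connected if and only if $S_\theta$ is an interval.

**Proof:** By (2.3), the continuous map $x\mapsto|x|$ takes $C_\theta$ onto $S_\theta$, which gives necessity. Conversely, if $S_\theta$ is an interval, then $\{re:r\in S_\theta\}$ is a connected subset of $C_\theta$ that meets every cap. The caps are connected because $p\ge2$, so their union is connected. ∎

**Theorem 3.2:** Let $k^{-1}=\sqrt\pi\,2^{(p-2)/2}\,\Gamma((p-1)/2)$, and suppose that $S_\theta=[r_-,r_+]$. If $\theta=0$, then

$$P_\theta(\theta\in C_x)=P(\chi^2_p\le r_+^2). \tag{3.1}$$

If $\theta\neq0$, then

$$P_\theta(\theta\in C_x)=k\int_{r_-}^{r_+} r^{p-1}\exp\left(-\frac{r^2+|\theta|^2}{2}\right)\int_{h(r)}^1(1-u^2)^{(p-3)/2}\exp(r|\theta|u)\,du\,dr. \tag{3.2}$$

For arbitrary $S_\theta$, (3.2) holds with the outer integral taken over $S_\theta$.

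**Proof:** If $\theta=0$, then $0\in S_\theta$ and $h=-1$, so $C_\theta$ is the ball $|x|\le r_+$. This gives (3.1).

For (3.2) we use the standard reduction to two coordinates (see, for example, Brown and Zhao 2012). The variables $y=e'x\sim N(|\theta|,1)$ and $z=|x|^2-y^2\sim\chi^2_{p-1}$ are independent, with joint density

$$\tfrac12\,k\,z^{(p-3)/2}\exp\{-[(y-|\theta|)^2+z]/2\}.$$

The substitution $y=ru$, $z=r^2(1-u^2)$ maps $(0,\infty)\times(-1,1)$ one-to-one onto $R\times(0,\infty)$, with absolute Jacobian $2r^2$. The density of $(r,u)$ is therefore $k$ times the integrand of (3.2). Integrate it over the region (2.3). ∎

## 4. THE EMPIRICAL BAYES CONFIDENCE SET

Let $c>0$ and $0\le a<c^2$. The center in (1.2) is $\delta^+(x)=(1-a/|x|^2)^+x$, with $\delta^+(0)=0$. Thus

$$m(t)=(t-a/t)^+,\qquad m(0)=0, \tag{4.1}$$

which is continuous and nondecreasing. The radius $v_E>0$ is given by

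$$v_E^2(t)=M(t)\,[c^2-p\log M(t)],\qquad M(t)=1-\frac{a}{\max(t^2,c^2)}. \tag{4.2}$$

The function $M$ is continuous and nondecreasing, with values in $(0,1]$. CH take $a=p-2$ and assume $c^2>p$, so the next theorem contains their Theorem 4.2.

**Theorem 4.1:** Let $p\ge2$, $0\le a<c^2$ and $c^2\ge p$, and take $m$ and $v=v_E$ from (4.1) and (4.2). For every $\theta$, the set $S_\theta$ is a nonempty compact interval $[r_-,r_+]$. Consequently the $\theta$ section of $C^E$ is connected, and its coverage probability is given by (3.1) and (3.2).

**Proof:** The radius $v_E$ is nondecreasing, because the derivative of $M(c^2-p\log M)$ with respect to $M$ is $c^2-p-p\log M\ge0$.

The ratio $m/v_E$ is also nondecreasing. On $[0,c]$ its denominator is constant. On $[c,\infty)$ we have $m(t)=tM(t)$, so

$$\frac{m^2(t)}{v_E^2(t)}=\frac{t^2-a}{c^2-p\log M(t)}, \tag{4.3}$$

a positive increasing function divided by a positive nonincreasing one.

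It follows that

$$T(t)=\frac{m(t)}{v_E(t)}-\frac{|\theta|}{v_E(t)}$$

is nondecreasing, and so $S_\theta=\{t\ge0:-1\le T(t)\le1\}$ is an interval. It is nonempty and compact because $T$ is continuous, $T(0)\le0$, and $T(t)\to\infty$ as $t\to\infty$. Theorems 3.1 and 3.2 now apply. ∎

This completes the proof of the result of CH. The same function $T$ locates the limits of integration, since it is constant on $[0,\sqrt a]$ and strictly increasing thereafter. The upper limit $r_+$ is the unique root of $T=1$. The lower limit $r_-$ is $0$ if $|\theta|\le v_E(0)$, and is otherwise the unique root of $T=-1$.

## 5. COMMENTS AND GENERALIZATIONS

The proof of the interval property applies to any center and radius of Section 2 with two monotonicity properties.

**Corollary 5.1:** If $v>0$ and both $v$ and $m/v$ are nondecreasing, then for every $\theta$ the set $S_\theta$ is an interval and $C_\theta$ is connected.

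**Proof:** The function $m/v-|\theta|/v$ is nondecreasing, and $S_\theta$ is the set where it lies in $[-1,1]$. Apply Theorem 3.1. ∎

For example, let $\gamma$ be any nondecreasing function with values in $[0,1]$ and $\gamma(c)>0$. Use $M(t)=\gamma(\max(t,c))$ in (4.2), with $c^2\ge p$. The numerator of (4.3) becomes $t^2M(t)$, and the corollary applies with no smoothness assumption on $\gamma$. For the same $\gamma$ it also covers $v^2(t)=\min(A+Bt^2,c^2)$ with $A>0$ and $B\ge0$, since $v$ and $t/v(t)$ are then nondecreasing. Radii of this form were proposed by Samworth (2005).

For unknown variance, CH use an independent estimate $s^2$ on $\nu$ degrees of freedom and the set $\{\theta:\theta/s\in C^E_{x/s}\}$. The constants are $a=\nu(p-2)/(\nu+2)$ and $c^2=pF_{\alpha,p,\nu}$, where $F_{\alpha,p,\nu}$ is the upper $\alpha$ point of the $F$ distribution. If $F_{\alpha,p,\nu}\ge1$, Theorem 4.1 shows that for each fixed $s>0$ the acceptance region in $x$ is connected.

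Finally, when $a=p-2$ the definition (4.2) makes sense exactly when $c^2>p-2$. One more calculation covers this whole range.

**Theorem 5.1:** If $p\ge3$ and $a=p-2$, the conclusions of Theorem 4.1 hold whenever $c^2>p-2$.

**Proof:** The arguments that $m/v_E$ is nondecreasing and that $S_\theta$ is nonempty and compact did not use $c^2\ge p$. Write

$$S_\theta=\{t\ge0:\ [m(t)-v_E(t)]^+\le|\theta|\le m(t)+v_E(t)\}.$$

It suffices to show that both bounds are nondecreasing. The lower bound is $0$ where $m=0$ and equals $m(1-v_E/m)^+$ elsewhere, so it is nondecreasing. The upper bound is nondecreasing on $[0,c]$, where $v_E$ is constant.

For $t>c$, put $q=(t^2-a)^{1/2}$ and $w=(c^2-p\log M)^{1/2}$. Then $tv_E=qw$ and $M'=2a/t^3$, whence

$$(m+v_E)'=1+\frac{a}{t^2}\cdot\frac{w^2+qw-p}{qw}.$$

Using $-\log M\ge1-M=a/(a+q^2)$, then $a\ge1$, and then $q(1-q)^2\ge0$, we get

$$w^2\ \ge\ a+\frac{pa}{a+q^2}\ \ge\ a+\frac{2}{1+q^2}\ \ge\ a+2-q\ =\ p-q.$$

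Since $w\ge c>1$, it follows that $w^2+qw\ge p$. The derivative is therefore positive. ∎

## 6. REMARKS

The conditions of Corollary 5.1 have a direct meaning. As the observation moves away from the origin the confidence sphere may grow, but proportionally no faster than its center recedes. The truncation of $v_E$ at $c$ puts a corner in $v_E^2$ that spoils concavity, and this is the source of the cases in the original proof. A corner does no harm to monotonicity. For this reason the auxiliary Theorem A1 of CH, on concave squared radii, could be bypassed, and we have not reproved it.

The results above describe the acceptance region and evaluate its probability, but they do not show that this probability is at least $1-\alpha$. Such a bound would need further hypotheses: at the nominal level $.95$, Abeysekera and Kabaila (2017) compute minimum coverage probabilities for $C^E_x$ slightly below $.95$ when $3\le p\le6$.
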